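# Hölder exponent one half is the exact convergence threshold of a restart-free memoryless BFGS projection method for monotone equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmed et al. (PLoS One 21, e0344697 (2026)) solve constrained monotone equations without a Lipschitz condition. Their direction departs from memoryless BFGS in two ways: it replaces the secant pair $(s_k,y_k)$, and it restarts. This paper determines what survives when both changes are undone. The scaling may be any bounded sequence that is at least a fixed positive multiple of $\|s_k\|/\|y_k\|$, which includes the unscaled update. The resulting projection method converges on every solvable monotone problem that is locally Hölder continuous with exponent greater than $1/2$. For every choice of its parameters, we construct a strongly monotone mapping of the plane, locally Hölder with exponent $1/2$, on which it converges to a non-solution. At this exponent the lower limit of the residual is at most a constant times the squared Hölder constant, and for three standard scalings this order is attained. If only the restart is removed, the method of Ahmed et al. can fail on a strongly monotone linear system in two variables.

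## 1 Introduction

We consider the problem of finding $\bar x$ such that

$$F(\bar x)=0,\qquad \bar x\in\mathcal B, \tag{1}$$

where $\mathcal B\subseteq\mathbb R^n$ is closed and convex, and the continuous mapping $F:\mathbb R^n\to\mathbb R^n$ satisfies

$$(F(x)-F(x'))^T(x-x')\ge0\qquad\text{for all }x,x'\in\mathbb R^n. \tag{2}$$

The projection technique of Solodov and Svaiter [2] searches along a direction $d_k$ for a hyperplane that separates the iterate $x_k$ from the solutions. Zhou and Li combined it with the BFGS update [3] and with limited memory BFGS [4], and proved convergence for Lipschitz $F$. The cheapest direction of this kind is $d_{k+1}=-H_{k+1}F_{k+1}$, where $F_k=F(x_k)$ and

$$H_{k+1}=\theta_kV_k^TV_k+\frac{s_ks_k^T}{s_k^Ty_k},\qquad V_k=I-\frac{y_ks_k^T}{s_k^Ty_k}, \tag{3}$$

is the scaled memoryless BFGS update [5,6]. Shah et al. [7] applied it to (1) with $\theta_k=\|s_k\|/\|y_k\|$. Memoryless DFP analogues were analyzed in [8,9], again under a Lipschitz condition.

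To avoid that condition, Ahmed et al. [1] built the update from the pair $(y_k,F_k)$. Their MKAS method takes

$$d_{k+1}=-\Big(U_k^TU_k+\frac{\|F_k\|^2y_ky_k^T}{(F_k^Ty_k)^2}\Big)F_{k+1},\qquad U_k=I-\frac{F_ky_k^T}{F_k^Ty_k}, \tag{4}$$

if an angle test is passed, and a restart direction otherwise. It converges for every continuous monotone $F$ for which (1) is solvable [1, Theorem 3.6]. As in Yin et al. [10], the proof rests on the bounds

$$F_k^Td_k\le-C_1\|F_k\|^2,\qquad \|d_k\|\le C_2\|F_k\|. \tag{5}$$

A spectral conjugate gradient method that needs no Lipschitz condition is given in [11]. For the update (3), the bounds (5) follow from Lipschitz continuity and can fail without it. The cited results therefore do not say whether the changes made in [1] are needed for convergence or only for its proof.

Related questions have been studied for minimization with Wolfe searches. Guo and Lewis [12] asked how far the smoothness assumed in the convergence theory of BFGS can be weakened. Asl and Overton [13,14] showed that scaled memoryless BFGS can fail on a nonsmooth convex function, and Xie [15] gave nonsmooth convex failures of full BFGS. These examples have discontinuous gradients and involve no hyperplane projection. We know of no published result that gives the continuity threshold of (3) for problem (1).

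For Algorithm 1 below, with scalings that satisfy (8), the objectives are:

- To prove convergence for every Hölder exponent above $1/2$, in every dimension and without using (5).
- To construct a failure at exponent $1/2$ in two variables, so that [1, Theorem 3.6] does not extend to the update (3).
- To show that replacing (3) by (4), still without restart, allows failure even for linear $F$.

Section 2 describes the method. Section 3 proves convergence, Section 4 gives the counterexamples, and Section 5 concludes.

## 2 A memoryless BFGS projection method

We keep the line search, the projection and the shifted difference $y_k$ of [1], with stopping tolerance zero. The line search is due to [10], and $P_{[\lambda,u]}$ denotes projection onto the interval $[\lambda,u]$. As in [3], $s_k$ is the step to the accepted trial point.

**Algorithm 1**

1: Choose $x_0\in\mathcal B$, $\sigma,\mu>0$, $\beta\in(0,1]$, $\rho\in(0,1)$, $\vartheta\in(0,2)$ and $0<\lambda\le u$. Set $d_0=-F_0$ and $k=0$.

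2: If $F_k=0$, stop.

3: Let $\alpha_k$ be the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ such that

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha P_{[\lambda,u]}\big[\|F(x_k+\alpha d_k)\|\big]\|d_k\|^2. \tag{6}$$

4: Set $s_k=\alpha_kd_k$, $\psi_k=x_k+s_k$, $y_k=F(\psi_k)-F_k+\mu s_k$, and

$$x_{k+1}=P_{\mathcal B}[x_k-\vartheta\varsigma_kF(\psi_k)],\qquad \varsigma_k=-\frac{F(\psi_k)^Ts_k}{\|F(\psi_k)\|^2}. \tag{7}$$

5: Set $d_{k+1}=-H_{k+1}F_{k+1}$ with $H_{k+1}$ from (3). Increase $k$ and go to 2.

The scaling $\theta_k$ may be any function of $x_0,\psi_0,\dots,\psi_k,x_{k+1}$ and the values of $F$ at these points, provided that

$$a\,\frac{\|s_k\|}{\|y_k\|}\le\theta_k\le\bar\theta \tag{8}$$

for constants $a,\bar\theta>0$.

**Remark 2.1** *By (2), $s_k^Ty_k\ge\mu\|s_k\|^2$. Hence (8) holds for each of the choices*

$$\theta_k=1,\qquad \theta_k=\frac{\|s_k\|}{\|y_k\|},\qquad \theta_k=\frac{\|s_k\|^2}{s_k^Ty_k}. \tag{9}$$

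*The first is the unscaled update. The second is the scaling of [7], one of the methods with which MKAS is compared in [1].*

Write $\hat v=v/\|v\|$, and set

$$\ell_k=\|s_k\|,\qquad K_k=\frac{s_k^Ty_k}{\ell_k^2}\ge\mu,\qquad c_k=\hat s_k^T\hat y_k=\frac{K_k\ell_k}{\|y_k\|},$$

$$z_k=-F_k^T\hat s_k,\qquad z_k'=-F_{k+1}^T\hat s_k,\qquad q_k=-F_k^Td_k=z_k\|d_k\|.$$

**Lemma 2.2** *The matrix $H_{k+1}$ is positive definite. With $w_k=F_{k+1}+(z_k'/c_k)\hat y_k$,*

$$q_{k+1}=\theta_k\|w_k\|^2+\frac{(z_k')^2}{K_k},\qquad \|d_{k+1}\|\le\frac{\theta_k\|w_k\|}{c_k}+\frac{|z_k'|}{K_k}. \tag{10}$$

*If $n=2$ and $\hat v$ is a unit vector orthogonal to $y_k$, then*

$$H_{k+1}=\frac{\theta_k}{c_k^2}\big(\hat v\hat v^T+\kappa_k\hat s_k\hat s_k^T\big),\qquad 0<\kappa_k\le\frac{c_k}{a}. \tag{11}$$

**Proof.** On a plane containing $s_k$ and $y_k$, the map $V_k$ has rank one, annihilates $y_k$, and has norm $1/c_k$. On the orthogonal complement it is the identity, and for $n=1$ it is zero. This gives $\|V_k\|\le1/c_k$. It also gives (11), with $\kappa_k=c_k\ell_k/(\theta_k\|y_k\|)$.

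Next, $V_kF_{k+1}=w_k$ and $d_{k+1}=-\theta_kV_k^Tw_k+(z_k'/K_k)\hat s_k$, which yields (10). Finally, $V_kv=0$ and $s_k^Tv=0$ together force $v=0$, so $H_{k+1}$ is positive definite. ■

## 3 Analysis of convergence

**Assumption 3.1** *$F$ is continuous and monotone.*

**Assumption 3.2** *Problem (1) has a solution.*

Let $L(F)\in[0,\infty]$ be the least number such that, on every bounded set,

$$\|F(x)-F(x')\|\le\big(L(F)+o(1)\big)\|x-x'\|^{1/2}\quad\text{uniformly as }\|x-x'\|\to0.$$

If $F$ is locally Hölder with exponent greater than $1/2$, then $L(F)=0$.

Since $q_k>0$ and $F$ is continuous, the search (6) terminates, and $F(\psi_k)\neq0$. We consider only runs that do not stop. The next lemma is the standard argument of [2] and [1, Lemma 3.5]. We repeat it to show that it does not need (5).

**Lemma 3.3** *Under Assumptions 3.1–3.2, the sequences $\{x_k\}$ and $\{\psi_k\}$ are bounded, $\ell_k\to0$, and*

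$$\|x_{k+1}-x_k\|\le\frac{2z_k\ell_k}{\|F(\psi_k)\|}. \tag{12}$$

*If $\liminf\|F_k\|=0$, then $x_k$ converges to a solution.*

**Proof.** By (2) and (6),

$$z_k\ell_k\ge-F(\psi_k)^Ts_k\ge\sigma\lambda\ell_k^2. \tag{13}$$

The first inequality and (7) give (12). For a solution $\bar x$ we have $F(\psi_k)^T(\psi_k-\bar x)\ge0$, and so

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\vartheta(2-\vartheta)\frac{\sigma^2\lambda^2\ell_k^4}{\|F(\psi_k)\|^2}. \tag{14}$$

Thus $x_k$ and $z_k$ are bounded. By (13), so are $\ell_k$, $\psi_k$ and $F(\psi_k)$. Summing (14) gives $\ell_k\to0$. If $\liminf\|F_k\|=0$, some cluster point is a solution, and (14) applied to that point gives convergence. ■

**Theorem 3.4** *Under Assumptions 3.1–3.2 and (8), Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|F_k\|\le\frac{2L(F)^2}{\mu\sqrt\rho}. \tag{15}$$

*In particular, if $L(F)=0$, then $x_k$ converges to a solution of (1).*

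**Proof.** Suppose that (15) fails. Choose $\Lambda>L(F)$ and $\varepsilon$ with

$$\frac{2\Lambda^2}{\mu\sqrt\rho}<\varepsilon<\liminf\|F_k\|. \tag{16}$$

Throughout, $k$ is sufficiently large, and $C$ denotes positive constants independent of $k$. Since $\ell_k\to0$, both $\|F_k\|$ and $\|F(\psi_k)\|$ exceed $\varepsilon$. The definition of $L(F)$ and (12) give

$$\|y_k\|\le\Lambda\sqrt{\ell_k},\qquad c_k\ge\frac{K_k\sqrt{\ell_k}}{\Lambda},\qquad |z_k'-z_k|\le C\sqrt{z_k\ell_k}. \tag{17}$$

Call step $k$ *full* if $\alpha_k=\beta$, and *reduced* otherwise. In a reduced step the point $x_k+s_k/\rho$ was rejected, so

$$z_k\le\sigma u\ell_k/\rho+\|F(x_k+s_k/\rho)-F_k\|. \tag{18}$$

Then $z_k\le(L(F)+o(1))\sqrt{\ell_k/\rho}$, and $z_k'=z_k+O(\ell_k^{3/4})$ by (17). Hence

$$\max\{z_k,|z_k'|\}\le\Lambda\sqrt{\ell_k/\rho}\qquad\text{for reduced steps.} \tag{19}$$

**1st case:** $|z_k'|\le\varepsilon c_k/2$. By (16), (17) and (19), every reduced step belongs to this case. Here $\|w_k\|\ge\varepsilon/2$. Since $\theta_k\ge ac_k/K_k$, we also have $|z_k'|/K_k\le\theta_k\|w_k\|/a$. Therefore (8), (10) and (17) give

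$$q_{k+1}\ge\frac{a\varepsilon^2}{4\Lambda}\sqrt{\ell_k},\qquad z_{k+1}\ge\frac{\|w_k\|}{1/c_k+1/a}\ge(1-o(1))\frac{\varepsilon\mu}{2\Lambda}\sqrt{\ell_k}. \tag{20}$$

**2nd case:** $|z_k'|>\varepsilon c_k/2$. Then $|z_k'|\ge\varepsilon K_k\sqrt{\ell_k}/(2\Lambda)$, and (10) gives $q_{k+1}\ge|z_k'|\sqrt{\ell_k}/C$. Also $q_{k+1}\ge2\sqrt{\theta_k/K_k}\,\|w_k\||z_k'|$, so

$$\frac1{z_{k+1}}\le\frac1{|z_k'|}\Big(\frac{\sqrt{\theta_kK_k}}{2c_k}+1\Big)\le\frac1{|z_k'|}\Big(\frac{\Lambda\sqrt{\bar\theta/\mu}}{2\sqrt{\ell_k}}+1\Big).$$

The last inequality in (17) implies $z_k\le2|z_k'|+C\ell_k$, and hence $z_k\le3|z_k'|$. Consequently

$$\min\{q_{k+1},z_{k+1}\}\ge z_k\sqrt{\ell_k}/C. \tag{21}$$

Since $z_k$ is bounded, (20) shows that (21) holds in the first case as well.

Now define

$$\Psi_k=\begin{cases}\sqrt{\ell_k},&\text{if step $k$ is reduced},\\[2pt] \dfrac{4\Lambda}{a\varepsilon^2}\,q_k,&\text{if step $k$ is full}.\end{cases}$$

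By (19),

$$\Psi_{k+1}\ge\min\Big\{\frac{\sqrt\rho}{\Lambda}z_{k+1},\ \frac{4\Lambda}{a\varepsilon^2}q_{k+1}\Big\}.$$

If step $k$ is reduced, (20) and (16) give $\Psi_{k+1}\ge\sqrt{\ell_k}=\Psi_k$. If it is full, then $q_k=z_k\ell_k/\beta$, and (21) gives $\Psi_{k+1}\ge\Psi_k/(C\sqrt{\ell_k})\ge\Psi_k$.

So the positive sequence $\Psi_k$ is eventually nondecreasing. But $\ell_k\to0$ forces $\Psi_k\to0$. This contradiction proves (15), and Lemma 3.3 gives the last assertion. ■

**Remark 3.5** *An angle restart in the spirit of [1] removes the condition on $L(F)$. Take $\theta_k=\|s_k\|/\|y_k\|$, fix $m\in(0,1)$, and use $d_{k+1}=-F_{k+1}$ whenever $c_k<m$. Then $x_k$ converges to a solution under Assumptions 3.1–3.2 alone.*

Indeed, for $c_k\ge m$ the matrix $H_{k+1}/\theta_k=V_k^TV_k+\hat s_k\hat s_k^T/c_k$ has inverse $I-\hat s_k\hat s_k^T+\hat y_k\hat y_k^T/c_k$. Its eigenvalues therefore lie in $[m/2,2/m^2]$. If $\|F_k\|\ge\varepsilon>0$ for all $k$, then $z_k\ge m^3\varepsilon/4$, and by (18) all late steps are full. Since $y_k\to0$, eventually $\ell_{k+1}\ge\beta\varepsilon\min\{1,m\ell_k/(2\|y_k\|)\}\ge\ell_k$. This contradicts $\ell_k\to0$.

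## 4 Counterexamples

As in the nonconvex BFGS examples of Dai [16] and Mascarenhas [17], we prescribe a run and build a problem that produces it. Here the mapping is a sum of monotone pieces. Each piece stops one line search early and turns $y_k$ almost opposite to $F_{k+1}$, while vanishing at the earlier iterates.

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and set

$$h=\min\Big\{\frac{1-\rho}3,\frac{a\vartheta\rho}{500}\Big\},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad A=J+e_2e_2^T.$$

**Lemma 4.1** *There are $C,\gamma>0$ such that, for every $b\in[\rho,1]$, there are a monotone mapping $\Phi_b:\mathbb R^2\to\mathbb R^2$ and a convex cone $N_b$ with these properties:*

1. *$\|\Phi_b\|\le C$, and $\Phi_b$ is Lipschitz with constant $C$.*
2. *$\Phi_b(\xi)=A(\xi-he_2)$ within distance $\gamma$ of the segment $[0,b]\times\{0\}$.*
3. *$\Phi_b=0$ on $Z_b=he_2+N_b$. The cone $N_b$ contains all vectors within angle $\gamma$ of $e_1$ or $e_2$. The set $Z_b$ contains*

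$$\{\xi:\xi_2\ge2h,\ |\xi_1|\le\gamma\xi_2\}\quad\text{and}\quad\{\xi:\xi_1\ge b/\rho,\ |\xi_2|\le\gamma\xi_1\}.$$

**Proof.** Let $\mathcal T$ be the triangle with vertices $0$, $-(3h,h)$ and $-2(h,b+2h)$. Let $\Phi_b(\xi)$ be a point $v\in\mathcal T$ at which

$$p=\xi-he_2-A^{-1}v$$

belongs to the normal cone of $\mathcal T$. Such a point exists, because a continuous variational inequality on a nonempty compact convex set has a solution [18]. Since $v^TA^{-1}v=v_1^2$, two such triples satisfy

$$(\xi-\xi')^T(v-v')=(v_1-v_1')^2+p^T(v-v')+p'^T(v'-v).$$

All three terms are nonnegative, which gives monotonicity.

If $\xi=\xi'$ and $v\ne v'$, then $v-v'$ is vertical, and both points maximize $p^T(\cdot)$ and $p'^T(\cdot)$ on $\mathcal T$. No side of $\mathcal T$ is vertical, so $p=p'=0$. This forces $v=v'$. Thus $\Phi_b$ is single-valued. It is continuous, since it is bounded and has a closed graph.

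The preimages of the relatively open faces of $\mathcal T$ partition the plane into finitely many convex sets. On them $\Phi_b$ is affine. Its linear part is $0$ for a vertex, $A$ for the interior, and $tt^T/t_1^2$ for a side with unit direction $t$. Every side has $t_1^2\ge h^2/10$, which proves property 1.

We have $A(\xi_1e_1-he_2)=(-h,-\xi_1-h)$. The section of $\mathcal T$ at $v_1=-h$ is $-b-2h\le v_2\le-h/3$. So for $0\le\xi_1\le b$ this point is interior to $\mathcal T$, uniformly in $b$. This proves property 2.

Finally, let $N_b$ be the normal cone at $0$:

$$N_b=\{p:\ 3p_1+p_2\ge0,\ \ hp_1+(b+2h)p_2\ge0\}.$$

Property 3 follows by substitution, using $b/\rho\ge b+3h$ and taking $\gamma\le h^2/4$. ■

**Theorem 4.2** *Fix any parameters of Algorithm 1 and any scaling rule satisfying (8), and let $\mathcal B=\mathbb R^2$. There are a point $x_0$ and a mapping $F$ such that:*

- *$x\mapsto F(x)-x$ is bounded, monotone, and Hölder continuous on $\mathbb R^2$ with exponent $1/2$;*
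- *the iterates converge, and $\|F_k\|\ge1/2$ for all $k\ge1$.*

*In particular, $F$ is strongly monotone and has a unique zero, which is not the limit of the iterates.*

**Proof.** The construction depends on a small number $\varphi_1>0$. The symbols $O$, $o$ and $\asymp$ refer to $\varphi_1\to0$ with the parameters fixed, and are uniform in $k$. We write $v\propto w$ if $v$ is a positive multiple of $w$. Steps 1–5 prescribe the run, and Steps 6–7 build $F$.

**Step 1: iteration zero.** Set

$$\delta_1=2\sqrt{\varphi_1^3/a},\qquad \hat s_0\propto(1,-\varphi_1),\qquad F_0=-\tfrac32\varphi_1\hat s_0,\qquad y_0=(\delta_1,-1).$$

Choose $\alpha_0=\beta\rho^i$, with $i\ge1$, so that $s_0=-\alpha_0F_0$ has length $\ell_0\in(\rho\varphi_1^{3/2},\varphi_1^{3/2}]$. The intended value of $F(\psi_0)$ is $f=F_0+y_0-\mu s_0$. It satisfies

$$f=-e_2+O(\varphi_1),\qquad -f^T\hat s_0=(\tfrac12+o(1))\varphi_1\ge\sigma u\ell_0. \tag{22}$$

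Put $x_0=-\vartheta(f^Ts_0)f/\|f\|^2$ and $\psi_0=x_0+s_0$. Then (7) gives $x_1=0$. Also $x_0\propto f$ and $\|x_0\|\asymp\varphi_1^{5/2}$.

**Step 2: the induction.** Let $E_1(x)=e_2+x$ and $E_{k+1}=E_k+S_k$. Write $E_k(x_k)=G_kn_k$ with $G_k>0$ and $\|n_k\|=1$. Let $R_k$ be the rotation taking $e_2$ to $n_k$. The $k$th piece is the monotone mapping

$$S_k(x)=\Omega_kr_kR_k\Phi_{b_k}\Big(\frac{R_k^T(x-x_k)}{r_k}\Big),\qquad r_k=\frac{3\delta_kG_k}{h\Omega_k}, \tag{23}$$

where $b_k\in[\rho,1]$ and $\Omega_k$ will be chosen, subject to

$$\frac{1+\mu}{4\delta_k}\le\Omega_k\le\frac{1+\mu}{\delta_k}. \tag{24}$$

At the start of stage $k\ge1$ we assume that, for some $\varphi_k,\delta_k>0$,

$$\begin{gathered}R_k^Ts_{k-1}\propto(1,-\varphi_k),\qquad R_k^Ty_{k-1}\propto(\delta_k,-1),\\ \varphi_k^3\le a\delta_k^2\le5\varphi_k^3,\qquad \varphi_k^2\|y_{k-1}\|\le\ell_{k-1}.\end{gathered} \tag{25}$$

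We also assume that, for $1\le j<k$,

$$\begin{gathered}a\delta_{j+1}^2\le110\,\delta_j^3,\qquad \|E_{j+1}(x_{j+1})-E_j(x_j)\|\le5\delta_j,\\ 1.9\,\vartheta\rho\,\delta_jr_j\le\|x_{j+1}-x_j\|\le7\delta_jr_j.\end{gathered} \tag{26}$$

Step 1 provides these hypotheses for $k=1$. Their constants do not depend on $k$, so the estimates below are uniform. For every choice in (24), they imply

$$G_j=1+o(1),\quad R_j=I+o(1),\quad \|n_k-n_j\|=O(\delta_j),\quad r_j\asymp\delta_j^2\qquad(j\le k),$$

and

$$\delta_{j+1}=o(\delta_j),\qquad r_{j+1}\le445\,\delta_jr_j/a\qquad(j<k). \tag{27}$$

In Steps 3–5 we abbreviate $\varphi=\varphi_k$ and $\delta=\delta_k$. Note that $\delta=o(\varphi)$.

**Step 3: the direction.** Since $\Phi_b(0)=-(h,h)$, the vector

$$F_k:=E_{k+1}(x_k)=G_kR_k(-3\delta,\,1-3\delta) \tag{28}$$

does not depend on $\Omega_k$ or $b_k$. Hence $\theta_{k-1}$ and $d_k$ are already determined.

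We have $c_{k-1}=(1+o(1))\varphi$, and $R_k(1,\delta)$ is orthogonal to $y_{k-1}$. The inner products of $-F_k$ with $R_k(1,\delta)$ and $R_k(1,-\varphi)$ are $(2+o(1))\delta$ and $(1+o(1))\varphi$. By (11),

$$R_k^Td_k\propto(1,\delta)+\chi(1,-\varphi),\qquad 0<\chi\le(1+o(1))\frac{\varphi^2}{2a\delta}\le(1+o(1))\frac{\delta}{2\varphi}.$$

Moreover $\theta_{k-1}\ge a\varphi^2$ by (8) and (25). Therefore

$$R_k^Td_k\propto(1,t)\quad\text{with }0<t<\delta,\qquad \|d_k\|\ge a\delta. \tag{29}$$

Put $\hat s=\hat d_k$, $\hat m=-J\hat s$, and $\varphi_*=3\delta-t\in(2\delta,3\delta)$. In the orthonormal basis $(\hat s,\hat m)$,

$$F_k\propto(-\varphi_*+O(\delta^2),\,1). \tag{30}$$

**Step 4: the choice of $\Omega_k$ and $b_k$.** Where property 2 applies to all of $S_1,\dots,S_k$, the mapping $E_{k+1}$ is affine with linear part

$$D_k=I+\sum_{j=1}^k\Omega_j(J+n_jn_j^T).$$

Let $Y=(D_k+\mu I)\hat s$. Since $n_j^T\hat s=O(\delta_j)$ and $\sum_{j<k}\Omega_j=o(\Omega_k)$,

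$$Y^T\hat s=1+\mu+o(1),\qquad Y^T\hat m=-(1+o(1))\Omega_k.$$

Thus $Y\propto(\eta,-1)$ in the basis $(\hat s,\hat m)$, where $\eta$ depends continuously on $\Omega_k$. At the two ends of (24), $\eta$ equals $(4+o(1))\delta$ and $(1+o(1))\delta$. We can therefore fix $\Omega_k$ so that

$$\eta=\varphi_*+2\sqrt{\varphi_*^3/a}. \tag{31}$$

This fixes $r_k=O(\delta^2)$. By (29), there are $\alpha_k=\beta\rho^i$ with $i\ge1$, and $b_k\in(\rho,1]$, such that

$$s_k:=\alpha_kd_k=b_kr_kR_k(1,t).$$

The piece $S_k$ is now defined. Define $\psi_k$, $y_k$ and $x_{k+1}$ by step 4 of Algorithm 1, with $E_{k+1}$ in place of $F$.

**Step 5: closing the induction.** By (26) and (27), every point within $2r_k$ of $x_k$ lies within $O(\delta_jr_j)$ of $x_j$ for each $j<k$. Property 2 therefore applies to $S_j$ at all these points. It also applies to $S_k$ at $\psi_k$. Hence

$$E_{k+1}(\psi_k)=F_k+D_ks_k=G_kn_k+O(\delta),\qquad y_k=\ell_kY.$$

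Since $\hat s^TD_k\hat s=O(1)$ and $\ell_k=O(\delta^2)$,

$$-E_{k+1}(\psi_k)^T\hat s=G_k\varphi_*+O(\delta^2)\ge\sigma u\ell_k. \tag{32}$$

It follows that

$$x_k-x_{k+1}\propto e_2+o(1),\qquad \|x_k-x_{k+1}\|=(1+o(1))\vartheta\varphi_*b_kr_k. \tag{33}$$

So property 2 applies to all the pieces at $x_{k+1}$ too, and

$$E_{k+1}(x_{k+1})=F_k+D_k(x_{k+1}-x_k)=F_k+O(\delta^2). \tag{34}$$

By (30), this vector is a positive multiple of $(-\varphi_{k+1},1)$ in the basis $(\hat s,\hat m)$, where $\varphi_{k+1}=\varphi_*+O(\delta^2)$. Consequently $R_{k+1}^Ts_k\propto(1,-\varphi_{k+1})$ and $R_{k+1}^Ty_k\propto(\delta_{k+1},-1)$, where (31) gives

$$\delta_{k+1}=\frac{\eta-\varphi_{k+1}}{1+\eta\varphi_{k+1}}=(2+o(1))\sqrt{\varphi_*^3/a}.$$

Also $\|y_k\|/\ell_k=O(1/\delta)\le\varphi_{k+1}^{-2}$. These facts, with (28), (33) and (34), prove (25) and (26) at stage $k+1$.

**Step 6: summing the pieces.** By property 1, $\|S_k\|=O(\delta_k)$ and

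$$\|S_k(x)-S_k(x')\|=O\big(\min\{\delta_k,\ \|x-x'\|/\delta_k\}\big).$$

Since $\delta_{k+1}\le\delta_k/2$, the sum of these bounds is $O(\|x-x'\|^{1/2})$. Thus $\sum_kS_k$ is bounded, monotone and Hölder with exponent $1/2$. Put $E=E_1+\sum_kS_k$.

We claim that $S_i$ vanishes on the ray $\{x_k+\alpha d_k:\alpha\ge0\}$ whenever $i>k\ge1$. By (26) and (27), the vector $R_i^T(x_{i-1}-x_i)/r_i$ has length at least $1.9a\vartheta\rho/445\ge2.1h$. Its direction is $e_2+o(1)$, so it lies in $Z_{b_i}$. The vectors $R_i^T(x_j-x_{j+1})$ and $R_i^Td_k$ have directions $e_2+o(1)$ and $e_1+o(1)$, so they lie in $N_{b_i}$. Since $Z_{b_i}+N_{b_i}=Z_{b_i}$, the claim follows.

Hence $E=E_{k+1}$ at $x_k$ and at $\psi_k$. At the preceding trial point $\psi_k'=x_k+s_k/\rho$, property 3 shows that $S_k$ vanishes as well. Monotonicity of $E_k$ and (29) then give

$$E(\psi_k')^Td_k=E_k(\psi_k')^Td_k\ge E_k(x_k)^Td_k>0. \tag{35}$$

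**Step 7: fitting iteration zero.** Let $X$ be the closure of $\{x_k,\psi_k,\psi_k':k\ge1\}$. It lies within $O(\varphi_1^3)$ of the origin. For a point $p$, a vector $v$ and $\epsilon>0$, consider the ramp

$$x\mapsto v\,\min\big\{1,\max\{0,\,1+v^T(x-p)/\epsilon\}\big\}.$$

It is monotone, bounded and Lipschitz. It equals $v$ at $p$, and it vanishes where $v^T(x-p)\le-\epsilon$.

Put $\psi_0'=x_0+s_0/\rho$. Let $F$ be the sum of $E$ and the ramps for the three pairs

$$(x_0,v_1),\quad(\psi_0,v_2),\quad(\psi_0',\hat s_0),\qquad\text{where } v_1=F_0-E(x_0),\quad v_2=f-E(\psi_0).$$

At these three points $E=e_2+O(\varphi_1^{3/2})$. Therefore

$$v_1=-e_2+o(1),\qquad v_2=-2e_2+o(1),$$

$$v_1^T\hat s_0=-(\tfrac12+o(1))\varphi_1,\qquad v_2^T\hat s_0=(\tfrac12+o(1))\varphi_1.$$

For $x\in X$ we have $x-x_0=\|x_0\|(e_2+o(1))$, and $\|x_0\|=o(\ell_0)$. So for small $\epsilon$, the first ramp vanishes on $X\cup\{\psi_0,\psi_0'\}$, the second on $X\cup\{x_0\}$, and the third on $X\cup\{x_0,\psi_0\}$. It follows that

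$$F=E\text{ on }X,\qquad F(x_0)=F_0,\qquad F(\psi_0)=f,\qquad F(\psi_0')^T\hat s_0>0.$$

Together with (35), this gives $F(\psi_k')^Td_k>0$ for every $k\ge0$. By monotonicity, every trial step larger than $\alpha_k$ is rejected. By (22) and (32), $\alpha_k$ is accepted. Algorithm 1 therefore produces the prescribed run. The iterates converge by (26), and $\|F_k\|=1+o(1)$ for $k\ge1$ by (28). ■

**Corollary 4.3** *Let $n\ge2$. Fix the parameters of Algorithm 1 and a scaling rule satisfying (8).*

*(a) For $\nu\in(0,1]$, the algorithm converges to a solution from every starting point, on every solvable problem (1) with $F$ monotone and locally $\nu$-Hölder, if and only if $\nu>1/2$.*

*(b) For each scaling in (9), there is $c>0$, depending on the parameters, such that every $L>0$ admits a strongly monotone problem with $L(F)=L$ and $\lim\|F_k\|\ge cL^2$.*

**Proof.** Extend the mapping of Theorem 4.2 by the identity in the other $n-2$ coordinates, and start these coordinates at zero. The extension is locally $\nu$-Hölder for every $\nu\le1/2$. Together with Theorem 3.4, this proves (a).

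For this mapping $L(F)$ is finite, and it is positive by Theorem 3.4. The line search decisions above hold for every value of the factor $P_{[\lambda,u]}$. The scalings (9) are unchanged when $s_k$ and $y_k$ are multiplied by $t>0$. Hence the mapping $tF(x/t)$, started at $tx_0$, has iterates $tx_k$. Both the residual and $L(F)^2$ are multiplied by $t$, which proves (b). ■

The last example keeps the direction of [1] and removes only the restart. The matrix in (4) is positive definite whenever $F_k^Ty_k\ne0$. If $F_{k+1}=F_k$, then (4) is parallel to $y_k$, so on a linear problem the directions can behave like a power iteration.

**Proposition 4.4** *Fix any parameters, and use (4) in step 5 of Algorithm 1. There are a strongly monotone linear mapping on $\mathcal B=\mathbb R^2$ and a starting point for which the iterates are well defined and converge to a non-solution.*

**Proof.** In the plane, the computation that gave (11) turns (4) into

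$$d_{k+1}\propto-(F_{k+1}^T\hat v)\hat v-(F_{k+1}^T\hat y_k)\hat y_k,\qquad \hat v\perp F_k. \tag{36}$$

Let $F(x)=TWx$, where $T\ge\mu$ and

$$W=\begin{pmatrix}M^2&-M\\0&1\end{pmatrix}.$$

This mapping is strongly monotone. Below, $O$ and $o$ refer to $M\to\infty$, uniformly in $k$ and $T$. We first show that the following conditions pass from $k$ to $k+1$:

$$F_k=G_k(-p_k,1),\quad d_k\propto(1,-t_k),\quad G_k>0,\quad 0<p_k\le\frac4M,\quad |t_k|\le\frac{p_k}8. \tag{37}$$

Drop the index on $p_k$ and $t_k$, and write $s_k=(\xi G_k/T)(1,-t)$. Then

$$F(\psi_k)=G_k\big(-p+\xi(M^2+Mt),\ 1-\xi t\big).$$

By (6), $F(\psi_k)^Ts_k<0$. Hence $0<\xi=O(p/M^2)$, and $F(\psi_k)\propto(-p',1)$ with $-t<p'\le2p$. Put

$$Q=M^2p'+M\in[M/2,\,9M],\qquad \tau_k=\frac{\vartheta\xi(p'+t)}{1+p'^2}=O(p^2/M^2).$$

Then $\tau_k>0$, and (7) gives $F_{k+1}=G_k(-p+\tau_kQ,\,1-\tau_k)$. Thus

$$G_{k+1}=(1-\tau_k)G_k,\qquad \frac{M\tau_k}3\le p-p_{k+1}=\frac{\tau_k(Q-p)}{1-\tau_k}=O(p^2/M). \tag{38}$$

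Next, $y_k\propto(1,-t')$ with $t'=O(p/M^2)$, so $F_k^Ty_k<0$. By (36),

$$d_{k+1}\propto\frac{p_{k+1}-p}{1+p^2}(1,p)+\frac{p_{k+1}+t'}{1+t'^2}(1,-t').$$

The first coordinate is $(1+o(1))p$, and the second is $O(p^2/M^2)$. So (37) is preserved for large $M$. By (38), $\sum\tau_k\le12/M^2$ from the first index at which (37) holds. Hence $F_k$ converges to a nonzero vector, and $x_k=(TW)^{-1}F_k$ converges.

It remains to reach (37). Fix a large $M$, and choose $x_0$ so that $F_0=(-3/M,1)$. Then $WF_0=(-4M,1)$ and $F_0^TWF_0=13$. Take

$$\alpha=\beta\rho^i,\qquad T=\frac{(1-\sqrt\alpha)\|F_0\|^2}{13\alpha}.$$

We have $-F(x_0+\alpha d_0)^Td_0=\sqrt\alpha\,\|F_0\|^2$. For large $i$, this step is accepted and all larger ones are rejected.

As $i\to\infty$, $F(\psi_0)$ has a nonzero limit, so $T\varsigma_0\to0$ and $F_1\to F_0$. Also $y_0$ tends to a positive multiple of $(4M,-1)$. By (36), $p_1\to3/M$ and $t_1\to1/(4M)$. Thus (37) holds at $k=1$ for large $i$. ■

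In this example $F_k^Ty_k<0$, so MKAS itself would take its restart direction. The example is consistent with [1, Theorem 3.6] and shows that the restart cannot be deleted from it.

## 5 Concluding remarks and future research

The convergence theorem of [1] does not survive the removal of the restart. With the direction (4), it fails for linear mappings. With the memoryless BFGS direction and a scaling satisfying (8), it holds for Hölder exponents above $1/2$ and, in dimension at least two, fails at $1/2$. For the scalings (9) and fixed parameters, the worst lower limit of the residual at that exponent has order $L(F)^2$.

Three cases are not settled here. The scaling $s_k^Ty_k/\|y_k\|^2$ need not satisfy (8), so Theorems 3.4 and 4.2 do not cover it. They also do not cover the memoryless DFP updates. Finally, Theorem 4.2 uses a large skew-symmetric derivative, and the threshold for gradient mappings may be lower.
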